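# Cycling, Convergence and Freezing of Actor-Critic Algorithms with Redundant Features

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two time-scale actor-critic learning is studied for a critic whose features need not be linearly independent and whose iterates need not stay bounded. The step sizes of the actor and the critic are $n^{-a}$ and $n^{-b}$, $1/2<b<a\le1$. The algorithm has two classical versions: Konda and Tsitsiklis divide the actor's step by the size of the critic, while Tadić omits this safeguard. It is shown that the two versions converge for exactly complementary step sizes. Without the safeguard, convergence holds for all problems if and only if $2a>1+b$; otherwise the actor can circle forever away from the stationary points. With the safeguard, it holds if and only if $2a\le1+b$; otherwise the actor can freeze at a non-stationary point. Both failures occur in smooth one-state problems with exactly compatible features. The exact convergence region is also found for a family of safeguards joining the two versions.**

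***Index Terms*— Two time-scale stochastic approximation, actor-critic algorithms, compatible features, singular Fisher information, almost sure convergence, limit cycles.**

## I. Introduction

An actor-critic algorithm consists of a slow recursion (the actor), which adjusts a policy, and a fast one (the critic), which fits a linear model to the value function of that policy. The usual theory needs the fast ODE to have a unique stable equilibrium, so the features of the model must be linearly independent. The canonical features are the components of the policy's score function, and for them independence means that the Fisher information is non-singular. This fails whenever the policy is over-parameterized.

Konda and Tsitsiklis [5] assume uniform independence. They also multiply the actor's step by a safeguard of order $1/\|y_n\|$, where $y_n$ is the state of the critic. Tadić [10, Section V] uses neither the assumption nor the safeguard, and states convergence on the event that all iterates are bounded. On that event the safeguard is immaterial. With redundant features, however, nothing keeps the critic bounded. What does the actor do then, and does it matter that the safeguard was removed?

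For step sizes $n^{-a}$ (actor) and $n^{-b}$ (critic), the answer is as follows.

| | $2a\le 1+b$ | $2a>1+b$ |
|---|---|---|
| without the safeguard | can cycle | converges |
| with the safeguard | converges | can freeze |

The common cause is that the critic may grow at rates up to about $n^{(1-b)/2}$ in directions which the features hardly see. These directions turn when the actor moves, which feeds the hidden part of the critic back into the actor. If the actor is too fast, this feedback sustains a rotation. If the actor is slow and is also divided by $\|y_n\|$, its steps become summable.

## II. Algorithms with Redundant Features

Consider a Markov decision problem with finitely many states $i$ and actions $k$, and write $\xi=(i,k)$. Let $\Pi(\xi,\cdot)$ be the transition law and $c(\xi)\ge0$ the cost. Let $q(x,i,k)>0$ be a policy which is differentiable in $x\in\mathbb R^p$, and let $\psi=\nabla_x\log q$. The vector of features is $\phi(x,\xi)$, and $i_*$ is a fixed state. For $n\ge n_0\ge1$, the algorithm is

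$$x_{n+1}=x_n-\alpha_{n+1}\Gamma(y_n)\,\psi(x_n,\xi_{n+1})\phi^T(x_n,\xi_{n+1})y_n,\tag{1}$$

$$y_{n+1}=y_n+\beta_{n+1}d_{n+1}e_n,\tag{2}$$

$$z_{n+1}=z_n+\beta_{n+1}(c(\xi_{n+1})-z_n),\tag{3}$$

$$d_{n+1}=c(\xi_n)-z_n+\phi^T(x_n,\xi_{n+1})y_n-\phi^T(x_n,\xi_n)y_n,\tag{4}$$

$$e_{n+1}=(1-I_{n+1})e_n+\phi(x_n,\xi_{n+1}).\tag{5}$$

Here $i_{n+1}\sim\Pi(\xi_n,\cdot)$, $k_{n+1}\sim q(x_n,i_{n+1},\cdot)$, and $I_n$ is the indicator of $\{i_n=i_*\}$. The initial values are deterministic, with $e_{n_0}=0$ and $0\le z_{n_0}\le\max c$. The safeguard is

$$\Gamma(y)=(1+\|y\|^2)^{-\kappa/2},\qquad 0\le\kappa\le1.$$

The case $\kappa=1$ is the algorithm of [5] with the TD(1) critic, and $\kappa=0$ is that of [10]. (The sign and the index of the trace in (2), and the reset in (5), follow [5]. They appear to be misprinted in [10].)

The assumptions are as follows.

**A1:** $\alpha_n=n^{-a}$ and $\beta_n=n^{-b}$, where $1/2<b<a\le1$.

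**A2:** $\phi$ is bounded and Lipschitz continuous in $x$, $\psi=A\phi$ for a fixed matrix $A$, and $\sum_kq(x,i_*,k)\phi(x,i_*,k)=0$ for all $x$.

**A3:** There exist $N_*$ and $\varepsilon>0$ such that, from every $\xi$ and however the policy parameter is varied as a function of the past, $i_*$ is visited in the next $N_*$ steps with probability at least $\varepsilon$.

A2 says that the features contain the score and are centered at the reset state. It holds for $\phi=\psi$ whenever the score is bounded and Lipschitz, and it puts no condition on the rank. A3 holds if $i_*$ is accessible from every state under every deterministic policy. It also holds if the chain is irreducible and $q$ is bounded away from zero.

Let $J(x)$ be the average cost, and put

$$E_*=\{x:\nabla J(x)=0\},\qquad \Lambda=\{\|y_n\|=O(\sqrt n)\},\qquad \mu=2a+\kappa(1-b).$$

The event $\Lambda$ replaces boundedness of the critic. The first theorem shows that it is a mild restriction.

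**Theorem 1:** Let A1 – A3 hold. Then $\|y_n\|=O(n^{(1-b)/2}\log n)$ w.p.1 on $\Lambda$. If $\kappa=1$, then $\mathbb P(\Lambda)=1$. For every $\kappa$, $\mathbb P(\Lambda)\to1$ as $n_0\to\infty$, uniformly over initial values with $\|y_{n_0}\|^2\le n_0/4$.

The next three theorems are the main results.

**Theorem 2 (convergence):** Let A1 – A3 hold, and let $1+b<\mu\le2$. Then $\liminf_n\|\nabla J(x_n)\|=0$ w.p.1 on $\Lambda$. If $J$ is of class $C^p$, then $d(x_n,E_*)\to0$ w.p.1 on $\Lambda\cap\{\sup_n\|x_n\|<\infty\}$.

Call a problem *elementary* if it satisfies A2, has one state, has $\phi=\psi$, and has a $C^\infty$ policy which is bounded away from zero. A3 is then automatic.

**Theorem 3 (cycling):** Let A1 hold, and let $\mu\le1+b$. There is an elementary problem with $p=4$ which has the following property. For each $n_0$ there is a non-empty open set of initial values $(x_{n_0},y_{n_0})$ from which, with positive probability, $\Lambda$ occurs, $\{x_n\}$ stays near a circle and winds around it infinitely often, and $\inf_n\|\nabla J(x_n)\|>0$.

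**Theorem 4 (freezing):** Let A1 hold, and let $\mu>2$. There is an elementary problem with $p=2$ which has the following property. For each $n_0$, from $x_{n_0}=(1/20,0)$ and $y_{n_0}=0$, with positive probability, $\Lambda$ occurs and $\{x_n\}$ converges to a point outside $E_*$.

In Theorems 3 and 4, the probability tends to one as $n_0\to\infty$. In Theorem 3 the initial critic is large and depends on $n_0$, but it is $o(\sqrt{n_0})$, as Theorem 1 allows.

**Corollary:** Under A1, $\liminf_n\|\nabla J(x_n)\|=0$ w.p.1 on $\Lambda$, for all problems satisfying A2, A3 and all initial values, if and only if

$$1+b<2a+\kappa(1-b)\le2 .$$

The cases $\kappa=0,1$ give the table in Section I. For every $\kappa$, the admissible exponents $a$ fill exactly half of the interval $(b,1]$.

The closest earlier results are those of [5], [10]. In [5], the conclusion $\liminf_n\|\nabla J(x_n)\|=0$ is proved for all step sizes in A1 under uniform independence. Theorem 4 shows that this hypothesis cannot be dropped. Theorems 2 and 3 show that, under A1 – A3, boundedness of the critic in [10, Theorem 7] can be replaced by $\Lambda$ exactly when $2a>1+b$. They do not contradict [10], since the critic is unbounded in both examples. A2 is narrower than the span condition of [5], [10] in that $A$ is constant.

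More recent analyses of actor-critic algorithms assume an eigenvalue bound [8], or an eigenvalue bound and a projection [12]. The stability theorem of [6] requires a unique stable equilibrium of the fast ODE. Non-unique fast limits are allowed in [3], for bounded iterates. Dependent features are allowed in [11], for a fixed policy and fixed features. Slow drift of poorly excited parameters is familiar in adaptive filtering [9]. None of these works gives the thresholds above or the two failure mechanisms.

## III. Growth of the Critic

Throughout, $\mathcal F_n$ is the history up to time $n$, $\Delta x_n=x_{n+1}-x_n$ (likewise for other sequences), and

$$\lambda_n=\alpha_{n+1}\Gamma(y_n),\qquad \phi_{n+1}=\phi(x_n,\xi_{n+1}),\qquad w_{n+1}=\phi_{n+1}^Ty_n .$$

$C$ denotes deterministic constants which do not depend on $n_0$ or on the initial values. The argument below adapts the worst-case energy inequality for the least mean squares algorithm [4] to traces and moving features.

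*Proof of Theorem 1:* Write $e_n=\sum_{n-\ell_n<j\le n}\phi_j$, where $\ell_n$ is the length of the current trace. Put

$$\bar w_n=\sum_{n-\ell_n<j\le n}w_j,\quad \ell_n^*=1+\max_{j\le n}\ell_j,\quad U_n=1+\max_{j\le n}\|y_j\|^2,\quad W_n=\sum_{j\le n}\beta_jw_j^2,$$

with $w_{n_0}=\ell_{n_0}=0$. By A3, $\ell_n$ has uniformly geometric tails. Hence $\ell^*_n=O(\log n)$ w.p.1 and $\mathbb E(\ell_n^*)^4\le C\log^4(n+1)$. Also, $\ell_n^*\le C\log n$ for all $n\ge n_0$, with probability tending to one as $n_0\to\infty$.

Let $\rho_{n_0}=0$. For $n>n_0$, let $\rho_n=(\phi(x_n,\xi_n)-\phi_n)^Ty_{n-1}$. Then $|\rho_n|\le C\lambda_{n-1}\|y_{n-1}\||w_n|$ and

$$d_{n+1}=c(\xi_n)-z_n+w_{n+1}-w_n-\rho_n-\phi^T(x_n,\xi_n)\Delta y_{n-1}.\tag{6}$$

We have $\|\Delta y_n\|\le C\beta_{n+1}\ell_n^*U_n^{1/2}$, and $\beta_j\le\ell_n\beta_n$ for $n-\ell_n<j\le n$. Therefore $|e_n^Ty_n-\bar w_n|\le C\beta_n(\ell_n^*)^4U_n^{1/2}$, and

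$$\|y_{n+1}\|^2-\|y_n\|^2\le2\beta_{n+1}\big(c(\xi_n)-z_n+w_{n+1}-w_n-\rho_n\big)\bar w_n+C\beta_n^2(\ell_n^*)^4U_n .$$

The recursion $\bar w_{n+1}=(1-I_{n+1})\bar w_n+w_{n+1}$ gives

$$(w_{n+1}-w_n)\bar w_n=w_{n+1}\bar w_{n+1}-w_n\bar w_n-w_{n+1}^2+I_{n+1}w_{n+1}\bar w_n .$$

By the centering in A2, the last term is a martingale difference. Each $w_j$ enters at most $\ell_N^*$ of the sums $\bar w_n$, $n<N$. So the terms containing $c(\xi_n)-z_n$ contribute at most

$$C\ell_N^*\sum_{j<N}\beta_j|w_j|\le W_N+C(\ell_N^*)^2N^{1-b}.$$

Summing by parts and using $\beta_n-\beta_{n+1}\le\beta_n^2$, we obtain

$$\|y_N\|^2+W_N\le\|y_{n_0}\|^2+C(\ell_N^*)^2N^{1-b}+R_N,\tag{7}$$

where

$$R_N=C\beta_N\ell_N^*U_N+\sum_{n<N}\eta_nU_n+2\sum_{n<N}\beta_{n+1}|\rho_n\bar w_n|,$$

$$\eta_n=C\beta_n^2(\ell_n^*)^4+2\beta_{n+1}I_{n+1}w_{n+1}\bar w_n/U_n .$$

The martingale part of $\eta_n$ is bounded by $C\beta_n\ell_n^*$. Hence $\sum\eta_n$ converges w.p.1, and the supremum of the moduli of its partial sums tends to zero in probability as $n_0\to\infty$. Since $U_n$ is non-decreasing,

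$$\Big|\sum_{m\le n<N}\eta_nU_n\Big|\le2U_N\sup_j\Big|\sum_{m\le n<j}\eta_n\Big|.\tag{8}$$

Next, $2\beta_{n+1}|w_n\bar w_n|\le\sum_{n-\ell_n<j\le n}(\beta_nw_n^2+\beta_jw_j^2)$. The traces which contain a given index $j$ have distinct lengths. It follows that $\sum_{n_0<n<N}\beta_{n+1}|w_n\bar w_n|/\ell_n^2\le2W_N$, and so

$$\sum_{m<n<N}\beta_{n+1}|\rho_n\bar w_n|\le CW_N\max_{m<n<N}\lambda_{n-1}\|y_{n-1}\|\ell_n^2 .\tag{9}$$

The quantity under the maximum tends to zero w.p.1 on $\Lambda$, and w.p.1 without restriction if $\kappa=1$. Taking $m$ large in (8), (9) gives $R_N\le K+U_N/2+W_N$ for all $N$, with a finite random $K$. Then (7) yields

$$U_N\le2\big(1+K+\|y_{n_0}\|^2+C(\ell_N^*)^2N^{1-b}\big).\tag{10}$$

This proves the first two assertions.

For the third, take $m=n_0$. With probability tending to one, $K=0$ is admissible up to and including the first $N$ with $\|y_N\|^2>N$, and the right side of (10) is then at most $N$. So no such $N$ exists. ∎

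## IV. Algorithms with a Convergent Actor

In this section the hypotheses of Theorem 2 hold, and statements about the iterates are made w.p.1 on $\Lambda$. Let $Y_n=n^{(1-b)/2}$, and let $\tilde O$ denote a bound up to a power of $\log n$. By Theorem 1, the inequalities $\mu>1+b$ and $\mu\le2$ give, respectively,

$$\lambda_n(1+\|y_n\|)=O(\beta_nn^{-\delta})\ \text{ for some }\delta>0,\qquad \sum_n\lambda_n=\infty.\tag{11}$$

For the second relation, note that $1/\lambda_n=O(n\log n)$. Consequently,

$$\Delta x_n=o(\beta_n),\qquad \Delta y_n=\tilde O(\beta_nY_n),\qquad \Delta\lambda_n=\lambda_n\tilde O(\beta_nY_n).\tag{12}$$

Since $b>1/2$, every term of order $\tilde O(\beta_nY_n^2)$ tends to zero.

### A. Averaging

Let $P_x$ be the transition matrix of $\{\xi_n\}$ for fixed $x$. Let $\hat P_x$ be the same matrix with the transitions into state $i_*$ set to zero. By A2 and A3, $S_x=(I-\hat P_x)^{-1}$ is bounded and Lipschitz in $x$. If $\pi_x^*$ is the law of $(i_*,k)$ with $k\sim q(x,i_*,\cdot)$, the invariant law is given by

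$$\pi_xf=\pi_x^*S_xf/\pi_x^*S_x1.$$

The function $\tilde f=S_x(f-\pi_xf)$ has $\pi_x^*\tilde f=0$. Hence it solves the Poisson equation $\tilde f-P_x\tilde f=f-\pi_xf$.

Put $Q=S_x(c-J(x))$. Differentiating $Q-P_xQ=c-J$ and applying $\pi_x$ gives the policy gradient formula $\nabla J=\pi_x(Q\psi)$. In particular, $\nabla J$ is bounded and Lipschitz. Define

$$L(x,y)=\tfrac12\pi_x\big((\phi^Ty-Q)^2\big),\qquad g=\nabla_yL=\pi_x\big((\phi^Ty-Q)\phi\big),$$

and $g_n=g(x_n,y_n)$. Completing the square gives

$$y^Tg(x,y)\ge-\tfrac14\pi_x(Q^2)\ge-C.\tag{13}$$

This inequality takes the place of linear independence.

Call $\{\zeta_n\}$ a *noise* if

$$\zeta_{n+1}=m_{n+1}+\tilde m_n-\tilde m_{n+1}+o(1),$$

where $m_{n+1}$ is a martingale difference bounded by $C\ell_n^*(1+\|y_n\|)$, and $\tilde m_n=\tilde O(1+\|y_n\|)$. The next lemma uses the Poisson equation in the manner of [2].

**Lemma 1:** Both $d_{n+1}e_n+g_n$ and $A\phi_{n+1}w_{n+1}-\nabla J(x_n)-Ag_n$ are noises.

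*Proof:* Write $X=(x,y,z)$. Let $f(X,\xi)$ be affine in $(y,z)$, with coefficients which are bounded and Lipschitz in $x$. Then

$$f(X_n,\xi_{n+1})-\pi_{x_n}f=\big[\tilde f(X_n,\xi_{n+1})-P_{x_n}\tilde f(X_n,\xi_n)\big]+\big[P_{x_n}\tilde f(X_n,\xi_n)-P_{x_n}\tilde f(X_n,\xi_{n+1})\big].$$

By (12), replacing $X_n$ with $X_{n+1}$ in the last term costs $\tilde O(\beta_nY_n)$. So this difference is a noise. The choice $f=A\phi\phi^Ty$ proves the second claim.

For $f=c$, both $m_n$ and $\tilde m_n$ are bounded. Thus

$$z_{n+1}-J(x_{n+1})=(1-\beta_{n+1})(z_n-J(x_n))+o(\beta_n)+(\text{term of a convergent series}),$$

which implies $z_n-J(x_n)\to0$.

Let $H=S_x(c-z)-\phi^Ty$. The centering in A2 gives $P_x\phi=\hat P_x\phi$. Hence

$$\mathbb E(d_{n+1}|\mathcal F_n)=(H-\hat P_{x_n}H)(X_n,\xi_n).$$

Since $(1-I_{n+1})e_n=e_{n+1}-\phi_{n+1}$, the vector $d_{n+1}e_n$ has the same conditional mean as

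$$H(X_n,\xi_{n+1})\phi_{n+1}+H(X_n,\xi_n)e_n-H(X_n,\xi_{n+1})e_{n+1}.$$

The last two terms form a noise by (12). The first differs by a noise from

$$\pi_{x_n}(H\phi)=-g_n+(J(x_n)-z_n)\,\pi_{x_n}(\phi\, S_{x_n}1)=-g_n+o(1).\qquad∎$$

For a scalar or vector sequence, define the seminorm

$$\mathcal M(f_n)=\limsup_{m\to\infty}\ \sup_{N>m}\frac{\|\sum_{m\le n<N}\lambda_nf_n\|}{1+\sum_{m\le n<N}\lambda_n}.$$

It vanishes on null sequences, and $\mathcal M(1)\le1$. Moreover, $\|f_n\|\le f_n'$ implies $\mathcal M(f_n)\le\mathcal M(f_n')$, and $\mathcal M(f_n)^2\le\mathcal M(\|f_n\|^2)$.

If $\{\zeta_n\}$ is a noise, and $\{v_n\}$ is adapted and bounded with $\Delta v_n=\tilde O(\beta_nY_n)$, then

$$\mathcal M(v_n^T\zeta_{n+1})=0.\tag{14}$$

Indeed, the martingale $\sum\lambda_nv_n^Tm_{n+1}$ converges by (11). When the telescoping part is summed by parts, the boundary terms tend to zero by (11), and the other terms are $\lambda_n\tilde O(\beta_nY_n^2)$.

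**Lemma 2:** Let $V(x,y)$ be a real function such that $v=\nabla_yV/\Gamma$ is bounded and Lipschitz in $(x,y)$, and

$$|V(x,y)|\le C\,\Gamma(y)(1+\|y\|)\log(2+\|y\|),\qquad |V(x,y)-V(x',y)|\le C\,\Gamma(y)\|x-x'\|.$$

Then $\mathcal M(v^T(x_n,y_n)g_n)=0$.

*Proof:* Let $\epsilon_n=\alpha_n/\beta_n$ and $V_n=V(x_n,y_n)$. Since $\|\Delta y_n\|^2+\|\Delta x_n\|=o(\beta_n)$,

$$\epsilon_{n+1}\Delta V_n=\lambda_n\big(v^T(x_n,y_n)\,d_{n+1}e_n+o(1)\big).$$

The left side equals $\Delta(\epsilon_nV_n)+(\epsilon_n-\epsilon_{n+1})V_n$. By (11), $\epsilon_nV_n\to0$. Also,

$$(\epsilon_n-\epsilon_{n+1})V_n=\lambda_n\tilde O\big(Y_n/(n\beta_n)\big)=o(\lambda_n).$$

Hence $\mathcal M(v^Td_{n+1}e_n)=0$. Lemma 1 and (14) complete the proof. ∎

### B. Proof of Theorem 2

The main step is to show that $\mathcal M(g_n)=0$. Three test functions are used. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For an integer $R\ge1$, put

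$$\chi_R(y)=\chi(\|y\|/R),\qquad G_n^R=\frac{|y_n^Tg_n|}{(R^2+\|y_n\|^2)^{1/2}}.$$

The constants displayed below do not depend on $R$.

*Radial motion.* Apply Lemma 2 to

$$V=\int_0^{\|y\|}s\,(1+s^2)^{-\kappa/2}(R^2+s^2)^{-1/2}\,ds,$$

for which $v=y/(R^2+\|y\|^2)^{1/2}$. By (13), $|y^Tg|\le y^Tg+2C$. Therefore

$$\mathcal M(G_n^R)\le C/R.\tag{15}$$

*Large critic.* Apply Lemma 2 to each component of $\Gamma(y)(1-\chi_R(y))\,y$. The resulting values of $v^Tg_n$ form the vector $(1-\chi_R(y_n))g_n$ plus a term from differentiating the radial factor. That term vanishes for $\|y_n\|<R$, and otherwise has norm at most $C|y_n^Tg_n|/\|y_n\|\le CG_n^R$. By (15),

$$\mathcal M\big((1-\chi_R(y_n))g_n\big)\le C/R.\tag{16}$$

*Small critic.* Apply Lemma 2 to $V=\chi_RL/(1+L)$. Here

$$v^Tg=\frac{\chi_R\|g\|^2}{\Gamma\,(1+L)^2}+\frac{L}{1+L}\cdot\frac{\chi'(\|y\|/R)\,y^Tg}{\Gamma\,R\,\|y\|}.$$

The second term is supported on $R\le\|y\|\le2R$, where $1/\Gamma\le CR$. Along the iterates its modulus is thus at most $CG^R_n$, so the first term has seminorm at most $C/R$. Fix $R_0$. On $\|y\|\le2R_0$ the function $L$ is bounded and $\Gamma\le1$. Letting $R\to\infty$ gives $\mathcal M(\chi_{R_0}(y_n)\|g_n\|^2)=0$, and hence $\mathcal M(\chi_{R_0}(y_n)g_n)=0$.

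Together with (16), this gives $\mathcal M(g_n)\le C/R_0$ for every $R_0$. Thus $\mathcal M(g_n)=0$. By Lemma 1 and (14),

$$x_{n+1}=x_n-\lambda_n(\nabla J(x_n)+f_n),\qquad \mathcal M(f_n)=0,\quad\lambda_n\to0,\quad\sum_n\lambda_n=\infty.\tag{17}$$

Fix $T>0$, and let $N$ be the first index with $\sum_{m\le n<N}\lambda_n\ge T$. As $m\to\infty$, (17) gives

$$J(x_N)\le J(x_m)-T\|\nabla J(x_m)\|^2+CT^2+o(1).$$

Since $J$ is bounded and $T$ can be arbitrarily small, $\liminf_n\|\nabla J(x_n)\|=0$.

Finally, $\mathcal M(f_n)=0$ implies the Kushner-Clark condition: the sums of $\lambda_nf_n$ over windows of bounded $\lambda$-length tend to zero. Under that condition, every bounded solution of (17) has its limit set in $E_*$, provided that $J(E_*)$ has empty interior [1, Proposition 4.1, Theorem 5.7, Proposition 6.4]. For $J\in C^p$, the proviso holds by Sard's theorem. ∎

*Remark:* If the last term of (4) uses the stored vector $\phi_n$ instead of $\phi(x_n,\xi_n)$, then Theorems 1 and 2 hold with $\mathbb P(\Lambda)=1$ for every $\kappa$. The term $\rho_n$ disappears from (6), and in this section $d_{n+1}e_n$ changes by $o(1)$.

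## V. Algorithms with a Cycling Actor

### A. A class of elementary problems

Let $\Theta:\mathbb R^p\to[-1,1]^l$ be smooth with compact support, and let $M_1,\dots,M_l\ge0$. There is one state, which is omitted from the notation. One action is *idle*: it has probability $1/2$ and cost $0$. The other actions are $k\in\{-1,1\}^l$, with

$$q(x,k)=\frac12\prod_{j=1}^l\frac{1+k_j\sin\Theta_j(x)}2,\qquad c(k)=\sum_jM_j(1+k_j).$$

Take $\phi=\psi$. The score of the idle action is zero, while

$$\psi(x,k)=\sum_j\frac{k_j\cos\Theta_j}{1+k_j\sin\Theta_j}\nabla\Theta_j .$$

Given that the action is not idle, the coefficients in this sum are independent, with mean $0$ and variance $1$. Thus, with $D\Theta$ denoting the Jacobian,

$$J=\tfrac12\sum_jM_j(1+\sin\Theta_j),\qquad G:=\pi_x(\psi\psi^T)=\tfrac12D\Theta^TD\Theta .$$

For $m\ge n_0$, with probability $2^{n_0-m}$ all actions at times $n_0+1,\dots,m$ are idle. In that case $(x_m,y_m,e_m)=(x_{n_0},y_{n_0},0)$. So it suffices to prove Theorems 3 and 4 for the algorithm started at a large time $m$ with $e_m=0$, with probability tending to one as $m\to\infty$. From here on, all $O$ and $o$ bounds are deterministic and uniform in large $m$.

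Put $\hat y_m=y_m$, and for $n>m$ put

$$\hat y_n=y_n+\beta_n(c(\xi_n)-z_{n-1}-w_n)e_n.$$

**Lemma 3:** Fix $K$, and let $m$ be large. Suppose that $\|D\Theta(x_j)\hat y_j\|\le K$ and $\alpha_j(1+\|\hat y_j\|)^{1-\kappa}\le K\beta_j$ for $m\le j\le n$. Then $\hat y_n-y_n=O(\beta_n)$, and

$$\Delta x_n=\lambda_n\big(-G(x_n)\hat y_n+m'_{n+1}+O(\beta_n)\big),$$

$$\Delta\hat y_n=\beta_{n+1}\big(\nabla J(x_n)-G(x_n)\hat y_n+m''_{n+1}+O(\beta_n)\big),$$

where $m'$, $m''$ are bounded martingale differences.

*Proof:* Every score is a bounded combination of the rows of $D\Theta$. So $|w_{m+1}|\le CK$, and $|w_{j+1}|\le CK+C\beta_j(1+|w_j|)$ for $j>m$. By induction, $w_{j+1}=O(1)$ and $\hat y_j-y_j=O(\beta_j)$. It follows that $d_{j+1}=O(1)$ and $\rho_j=O(\beta_j)$. By (6),

$$\Delta\hat y_n=\beta_{n+1}\big[(c(\xi_{n+1})-z_n-w_{n+1})\phi_{n+1}+w_{n+1}e_n\big]+O(\beta_n^2).$$

The conditional mean of the bracket is $\nabla J(x_n)-G(x_n)y_n$. That of $\phi_{n+1}w_{n+1}$ is $G(x_n)y_n$. ∎

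A *small term* will mean a martingale difference of size $O(\beta_n)$ plus a remainder $O(\beta_n^2)$. By Doob's inequality, the partial sums of small terms from time $m$ up to any stopping time stay below any fixed tolerance, with probability tending to one as $m\to\infty$.

### B. A trapping lemma

The following is a discrete form of the usual stability criterion for singularly perturbed systems (cf. [7]).

**Lemma 4:** Let $F=(F^1,F^2,F^3)$ be a smooth function of $u=(u^1,u^2,u^3)$ with $F(0)=0$. Suppose that the following Jacobians at the origin are Hurwitz:

- $H_1$, that of $F^1$ in $u^1$;
- $H_2$, that of $F^2$ in $u^2$, after $u^1$ is eliminated by $F^1=0$;
- $H_3$, that of $F^3$ in $u^3$, after $u^1,u^2$ are eliminated by $F^1=F^2=0$.

For each small $\delta>0$ there is $\delta'>0$, depending only on $F$ and $\delta$, with the following property. Let $\gamma_n^j>0$ be such that $\gamma_n^1$, $\gamma_n^2/\gamma_n^1$ and $\gamma_n^3/\gamma_n^2$ tend to zero. Let $m$ be large and $\|u_m\|\le\delta'$. Suppose that, for $n\ge m$ before the first exit from $\{\|u\|\le\delta\}$,

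$$\Delta u_n^j=\gamma_n^j\big(F^j(u_n)+\eta_n^j\big)+\varsigma_n^j,\qquad\|\eta_n\|\le\delta',\qquad\Big\|\sum_{i=m}^n\varsigma_i\Big\|\le\delta'.$$

Then no exit occurs.

*Proof:* Subtract from $u^1$ the linear function of $(u^2,u^3)$ which solves the linearized equation $F^1=0$. Subtract from $u^2$ the linear function of $u^3$ determined by the linearized equations $F^1=F^2=0$. In the new variables, the linear part of $F$ is block lower triangular with diagonal blocks $H_j$. The recursion keeps its form, with $o(1)$ added to $\eta_n^j$ and a fixed linear map applied to $\varsigma_n$.

Choose $c_0>0$ and norms such that $\|I+\gamma H_j\|_j\le1-3c_0\gamma$ for small $\gamma$. Put $\|u\|_*=\max_j\|u^j\|_j$. Rescale the norms so that the off-diagonal blocks contribute at most $c_0\|u\|_*$ to each row.

Let $\bar u_n=u_n-\sum_{m\le i<n}\varsigma_i$. If $\|\bar u_n\|_*\le\delta_1$, then

$$\|\bar u_{n+1}^j\|_j\le(1-3c_0\gamma_n^j)\delta_1+\gamma_n^j\big(c_0\delta_1+C\delta_1^2+C\delta'+o(1)\big).$$

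The right side is at most $\delta_1$ when $\delta'\ll\delta_1\ll\delta$ and $m$ is large. Induction completes the proof. ∎

### C. Proof of Theorem 3

*The problem.* Identify $\mathbb R^4$ with $\mathbb C^2$, and write $x=e^{\mathrm i\theta}(r,\ s+\mathrm it)$. Near the circle $r=1$, $s=t=0$, let

$$h=s-r+1,\qquad\varphi=2\theta+t+4(t+h)s+s^2,\qquad\Theta=(t,\ h,\ \cos\varphi,\ \sin\varphi).$$

Extend $\Theta$ by a cutoff. Take $M_1=M$, to be chosen later, and $M_2=M_3=M_4=0$. Let $B$ be the matrix with rows $\nabla t,\nabla h,\nabla\varphi$. Near the circle, $B$ has rank three, $G=B^TB/2$, and $\nabla J=(M/2)\nabla\sin t\ne0$.

Vectors are written in the orthonormal frame $e^{\mathrm i\theta}(1,0)$, $e^{\mathrm i\theta}(\mathrm i,0)$, $e^{\mathrm i\theta}(0,1)$, $e^{\mathrm i\theta}(0,\mathrm i)$. In this frame,

$$\dot x=(\dot r,\ r\dot\theta,\ \dot s-t\dot\theta,\ \dot t+s\dot\theta),\qquad \nabla t=(0,-s/r,0,1).$$

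The kernel of $B$ is spanned by $\partial_r+\partial_s+\omega\,\partial_\theta$, where $\omega=-2t-2h-s$. This vector has components $(1,r\omega,1-t\omega,s\omega)$. Let $\mathbf n(x)$ be its normalization.

*Three time scales.* Since $\mu\le1+b$ and $a>b$, we have $\kappa<1$. The number $\nu=(a-b)/(1-\kappa)$ satisfies

$$b+2\nu\le1.\tag{18}$$

Put $v_n=B(x_n)\hat y_n/M$ and $\varrho_n=n^{-\nu}\|\hat y_n\|$. Define $\sigma=\varrho^{1-\kappa}/\sqrt2$, and let $\varrho_*$ be the value of $\varrho$ at which $\sigma=1$. Lemma 4 will be applied to

$$u^1=v-(\tfrac12,0,-\tfrac12),\qquad u^2=(r-1,s,t),\qquad u^3=\varrho^2-\varrho_*^2.$$

Start with $\|u_m\|<\delta'$ and $y_m^T\mathbf n(x_m)>0$. For large $m$, this defines a non-empty open set of initial values.

Before the exit time, Lemma 3 applies and the part of $\hat y_n$ orthogonal to $\mathbf n(x_n)$ is bounded. The quantity $n^{-\nu}\hat y_n^T\mathbf n(x_n)$ has modulus $\varrho_n+o(1)$ and increments $o(1)$, so it stays positive. Therefore

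$$\lambda_n=\beta_{n+1}n^{-\nu}(\varrho_n^{-\kappa}+o(1)),\qquad\lambda_n\hat y_n=\beta_{n+1}\big(\sqrt2\,\sigma_n\mathbf n(x_n)+o(1)\big).$$

We have $M\Delta v_n=B\Delta\hat y_n+DB[\Delta x_n]\hat y_n+O(\beta_n^2)$. Differentiating $B\mathbf n=0$ gives $DB[\dot x]\mathbf n=-B\,D\mathbf n\,\dot x$. Let $T$ be the Jacobian in $x$ of

$$Z(x)=x-\sqrt2\,\sigma\,\mathbf n(x).$$

Lemma 3 now gives the recursion of Lemma 4, with small terms $\varsigma_n$ and

$$\begin{aligned}
\gamma_n^1&=\tfrac12\beta_{n+1},& F^1&=B(\nabla\sin t-TB^Tv),\\
\gamma_n^2&=\tfrac12M\beta_{n+1}n^{-\nu},& F^2&=-\varrho^{-\kappa}\,D(r,s,t)\,B^Tv,\\
\gamma_n^3&=M^2\beta_{n+1}n^{-2\nu},& F^3&=v_1\cos t-\|v\|^2 .
\end{aligned}$$

By rotational symmetry, $F$ does not depend on $\theta$. It does not depend on $M$ either.

The errors $\eta_n$ are $o(1)$, with one exception. The decrease of $n^{-2\nu}$ adds $-2\nu\varrho_n^2/(n\gamma_n^3)$ to $\eta_n^3$. By (18), this is at most $C/M^2$ in modulus, with $C$ independent of $M$. Fix $M$ so large that this bound is below $\delta'/2$. It remains to check the hypotheses on $F$.

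*The fast block.* In the frame,

$$Z=(r-\sigma,\ -\sigma\omega,\ s-\sigma,\ t)+O(\|u^2\|^2).$$

Along a curve, $T\dot x$ is the derivative of these components plus $\dot\theta(-Z_2,Z_1,-Z_4,Z_3)$. At $u=0$ this gives

$$T=\begin{pmatrix}1&0&0&0\\-2&0&3&2\\0&0&1&0\\0&-1&0&1\end{pmatrix},\quad B=\begin{pmatrix}0&0&0&1\\-1&0&1&0\\0&2&0&1\end{pmatrix},\quad BTB^T=\begin{pmatrix}1&0&-1\\0&2&0\\5&10&3\end{pmatrix}.$$

For $v=(\frac12,0,-\frac12)$, we get $BTB^Tv=(1,0,1)=B\nabla\sin t$. The velocity $-B^Tv=(0,1,0,0)$ is a pure rotation, and $v_1=\|v\|^2$. Hence $F(0)=0$. The eigenvalues of $H_1=-BTB^T$ are $-2$ and $-2\pm2\mathrm i$.

*The intermediate block.* Suppose that $F^1=0$. Put $\dot x=-B^Tv$, omitting the positive factor $\varrho^{-\kappa}$. The vector $T\dot x+\nabla\sin t$ is annihilated by $B$. It is also orthogonal to $\mathbf n$, because $\mathbf n^TT=\mathbf n^T$. Thus

$$T\dot x=-\nabla\sin t.$$

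Let $\hat\sigma=\sigma-1$. To first order in $(u^2,\hat\sigma)$, the four components of this equation read

$$\dot r=-\omega,\qquad\dot\omega=-h-\hat\sigma,\qquad\dot s=t,\qquad\dot\theta=1+\dot t+s-\hat\sigma.\tag{19}$$

Use the coordinates $(\omega,h,s)$, in which $t=-h-(\omega+s)/2$ and $\dot h=t+\omega$. For $\hat\sigma=0$, the matrix of (19) is

$$\begin{pmatrix}0&-1&0\\ \frac12&-1&-\frac12\\-\frac12&-1&-\frac12\end{pmatrix}.$$

Its characteristic polynomial is $\zeta^3+\frac32\zeta^2+\frac12\zeta+\frac12$. Since $\frac32\cdot\frac12>\frac12$, the Routh-Hurwitz criterion shows that $H_2$ is Hurwitz.

*The slowest block.* To first order, the equilibrium of (19) is

$$t=\omega=0,\quad h=-\hat\sigma,\quad s=2\hat\sigma,\quad r=1+3\hat\sigma,\quad\dot\theta=1+\hat\sigma.$$

On $F^1=F^2=0$ we have $-B^Tv=\dot\theta\,\partial_\theta$. Since $B\partial_\theta=(0,0,2)$, the inner product with $\partial_\theta$ gives

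$$-2v_3=\dot\theta(r^2+s^2+t^2)=1+7\hat\sigma+O(\hat\sigma^2).$$

The differential of $F^3$ at the origin is $dv_3$. Hence $F^3=-\frac72\hat\sigma+O(\hat\sigma^2)$ on this curve, and $H_3<0$.

By Lemma 4, with probability tending to one, $u_n$ never leaves the $\delta$-ball. Then $x_n$ stays near the circle and $\inf_n\|\nabla J(x_n)\|>0$. Also, $\|y_n\|$ is of order $n^\nu$ with $\nu<1/4$, so $\Lambda$ occurs. Finally, $\Delta\theta_n$ equals $\frac12M\lambda_n(1+O(\delta))$ plus a small term, and $\sum\lambda_n=\infty$ by (18). Therefore $\theta_n\to\infty$. ∎

## VI. Algorithms with a Freezing Actor

In this example, the actor approaches a line on which one feature vanishes. The critic grows in order to compensate, and the safeguard then stops the actor from crossing the line.

*Proof of Theorem 4:* Write $x=(s,t)$. Let $f(s)=e^{-1/s}$ for $s>0$, and $f(s)=0$ otherwise. In the construction of Section V-A, take $M_1=M_2=1$ and

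$$\Theta=(s,\ tf(s))\quad\text{on }[-\tfrac12,\tfrac12]^2.$$

Since $\mu>2$, we have $\kappa>0$, and we can choose $\nu$ with

$$(1-a)/\kappa<\nu<(1-b)/2.$$

Then $(2-\kappa)\nu<a-b$.

Start at time $m$ from $x_m=(1/20,0)$, $y_m=0$. Put $f_n=f(s_n)$, $u_n^1=\hat y_{n,1}$ and $u_n^2=f_n\hat y_{n,2}$. Let $\tau$ be the first time at which one of the following conditions fails:

$$s_n\le\tfrac1{10},\qquad|t_n|\le\tfrac1{10},\qquad|u_n^1|,|u_n^2|\le3,\qquad f_n\ge n^{-\nu}.\tag{20}$$

For $n<\tau$, the vector $D\Theta\hat y=(u^1,\ tf'u^1+u^2)$ is bounded and $\|\hat y_n\|=O(n^\nu)$. So Lemma 3 applies. Moreover, $1/s_n\le\log n$ and $\Delta s_n=O(\lambda_n)$. Therefore $s_{n+1}>0$ and

$$f_{n+1}/f_n=1+O(\lambda_n\log^2n).\tag{21}$$

Since $|u_n^2|\lambda_n=O(\alpha_nf_n^\kappa)$, the change of $f_n$ contributes to $\Delta u_n^2$ an $O(\beta_n^2)$ term and a term

$$O(\alpha_nf_n^\kappa\log^2n)=o(\beta_nf_n^2).$$

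The last equality uses $f_n\ge n^{-\nu}$ and $(2-\kappa)\nu<a-b$.

On $(0,1/10]$, each of $f$, $f'$ and $1-\cos s$ is at most $1/200$. Up to small terms, Lemma 3 therefore gives

$$\begin{aligned}
\Delta u_n^1&=\tfrac12\beta_{n+1}(1-u_n^1+\eta_n^1),&\Delta u_n^2&=\tfrac12\beta_{n+1}f_n^2(1-u_n^2+\eta_n^2),\\
\Delta s_n&=-\tfrac12\lambda_n(u_n^1+\eta_n^3),&\Delta t_n&=\tfrac12\lambda_n\eta_n^4,
\end{aligned}$$

where $|\eta_n^j|\le1/50$ for large $m$.

Work on the event that all partial sums of the small terms, from $m$ up to $\tau$, have modulus at most $1/100$. Its probability tends to one. Subtracting these partial sums from $u^1,u^2$ and iterating gives

$$|u_n^j-1|\le\exp\Big(-\tfrac12\sum_{m\le i<n}\beta_{i+1}f_i^2\Big)+\tfrac1{25},\qquad m\le n\le\tau,\quad j=1,2.\tag{22}$$

In particular, the third condition in (20) cannot fail at $\tau$.

Let $m'$ be the first index with $\sum_{m\le i<m'}\beta_{i+1}\ge10/f(1/40)^2$. The corresponding sum of the $\alpha_{i+1}$ tends to zero as $m\to\infty$. So $x_n$ moves by $o(1)$ up to time $m'$, and $\tau>m'$. By (22), $|u_n^j-1|\le1/4$ for $m'\le n\le\tau$.

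From $m'$ on, the drift of $s_n$ is thus at most $-\lambda_n/4$. For $m'\le n\le\tau$,

$$0<s_n\le\tfrac1{20}+\tfrac1{50}+o(1)-\tfrac14\sum_{m'\le i<n}\lambda_i .$$

It follows that $s_n<1/10$ and $\sum_{m'\le i<n}\lambda_i\le1$. Then also $|t_n|\le3/100+o(1)$.

Finally, $u_n^2\ge3/4$ gives $\lambda_n=O(\alpha_nf_n^\kappa)$. By (21), $\Delta(f_n^{-\kappa})=O(\alpha_n\log^2n)$. Hence, for large $m$ and $n\le\tau$,

$$f_n^{-\kappa}\le Cn^{1-a}\log^3n<n^{\kappa\nu}.$$

No condition in (20) can fail, so $\tau=\infty$. Then $\Lambda$ occurs, and $\sum\|\Delta x_n\|\le C\sum\lambda_n<\infty$. The limit of $x_n$ lies in $[0,\frac1{10}]\times[-\frac1{10},\frac1{10}]$, where $\partial J/\partial s\ge1/4$. ∎
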